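# A Short Proof of Strong Convergence for Split Equality Hammerstein Type Equation Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the strong convergence theorem of Belay, Zegeye and Boikanyo for their inertial algorithm for split equality Hammerstein type equations. The hypotheses are theirs: the spaces are reflexive, the mappings are monotone and uniformly continuous, a solution exists, and the Legendre functions defining the method and their conjugates are strongly convex. The proof rests on one inequality. It needs no preliminary boundedness theorem, no variational characterization of projections and no auxiliary lemma on real sequences. We take the line search in the form used in the original proof. An example shows that the differently printed test in the original statement of the algorithm would make the theorem false.

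2020 *Mathematics Subject Classification.* 47H05, 47H30, 47J25.

*Key words and phrases.* Hammerstein type equation, split equality problem, Bregman distance, Halpern iteration, strong convergence.

## 1. Introduction

Let $X$ be a reflexive real Banach space and $X^*$ its dual. A mapping $F:X\to X^*$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in X$. Given $F:X\to X^*$ and $K:X^*\to X$, the equation $u+KFu=0$ is said to be of *Hammerstein type*.

In 2005, Chidume and Zegeye [6] approximated its solutions in Hilbert spaces, for bounded monotone $F$ and $K$, by working with the mapping $(u,v)\mapsto(Fu-v,Kv+u)$. In 2021, Bello *et al.* [4] gave an inertial method in Hilbert spaces for bounded maximal monotone mappings.

In 2023, Belay, Zegeye and Boikanyo [3] coupled two such equations through bounded linear mappings $T_1$ and $S_1$. Their *split equality Hammerstein type equation problem* asks for $(u,p)\in X\times Y$ with

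$$u+K_1F_1u=0,\qquad p+K_2F_2p=0,\qquad T_1u=S_1p. \tag{1.1}$$

Their algorithm combines inertia, a step towards the linear constraint, Tseng's step with a line search [13], and Halpern's anchoring [8]. Their main theorem [3, Theorem 3.2] asserts its strong convergence under conditions (C1)–(C7) below.

The proof in [3], the only one of that theorem known to us, has three stages:

1. The iterates are shown to be bounded by induction.
2. A second recursion is derived, and its error term is controlled by the variational inequality of the projection onto the solution set.
3. A lemma on real sequences, due to Saejung and Yotkaew [11], gives convergence.

The same stages occur in the general theorem of Aoyama, Kimura and Kohsaka [1], who use Maingé's lemma [9]. They also occur in the short Hilbert space proof of Tan, Zhou and Li [12] for an inertial Halpern method. The recent finite dimensional analysis of Barros *et al.* [2] likewise uses boundedness and a separate sequence lemma.

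**Question 1.1.** Can the theorem of [3] be proved in full generality without these stages?

We show that it can. We add up the three point identity over the five moves of one iteration and keep the contribution of the anchoring move exactly. The resulting inequality contains the Bregman distance from the new iterate to the anchor. At each late index, either the distance to the nearest solution drops by a definite amount, or the new iterate almost solves the problem and is almost as near to the anchor as that solution. Weak lower semicontinuity then completes the proof. The two short lemmas we need are proved here, and no result of [3] is used.

The ingredients have known sources. The product space is that of [6], the three point identity is from [5], and Lemma 2.1 uses Minty's argument [10]. The estimate for Tseng's step and the inspection of the last rejected step size are standard (see [13]). Singling out the indices where a distance fails to drop is the idea behind [9, 11]. Comparing with the least norm solution through weak lower semicontinuity is familiar from Tikhonov regularization; see Cominetti, Peypouquet and Sorin [7] for gradient flows in Hilbert spaces. Our contribution is to arrange these so that one inequality suffices.

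## 2. Preliminaries

Let $E$ be a reflexive real Banach space. Let $f:E\to\mathbb R$ be convex and lower semicontinuous, and suppose that $f$ and its Fenchel conjugate $f^*$ are finite and Gâteaux differentiable everywhere. Then $G=\nabla f$ is a bijection with inverse $\nabla f^*$. The *Bregman distance* is

$$D(y,x)=f(y)-f(x)-\langle Gx,y-x\rangle .$$

Expanding this definition gives the *three point identity*

$$D(w,y)-D(w,x)+D(y,x)=\langle Gy-Gx,\,y-w\rangle . \tag{2.1}$$

Suppose also that $f$ and $f^*$ are *$\beta$-strongly convex* for some $\beta>0$. For $f$ this means $\langle Gx-Gy,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$. Integration along a segment gives

$$D(y,x)\ge\tfrac\beta2\|x-y\|^2 . \tag{2.2}$$

The strong convexity of $f$ and of $f^*$ gives, respectively, the two inequalities

$$\beta\|x-y\|\le\|Gx-Gy\|\le\beta^{-1}\|x-y\| . \tag{2.3}$$

For a Banach space $Z$, we write $J_Z(z)=\{j\in Z^*:\langle j,z\rangle=\|z\|^2=\|j\|^2\}$. Products of spaces carry the norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$.

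**Lemma 2.1.** *Let $E$ and $f$ be as above and let $\bar x\in E$. Let $A:E\to E^*$ be continuous and monotone, let $L:E\to Z$ be bounded and linear, and suppose that $\Pi=\{x:Ax=0,\ Lx=0\}$ is nonempty. Then $m=\inf_{x\in\Pi}D(x,\bar x)$ is attained, and*

$$Ax_k\to0\ \text{ and }\ Lx_k\to0\quad\Longrightarrow\quad\liminf_{k\to\infty}D(x_k,\bar x)\ge m .$$

*Proof.* Suppose that $Ax_k\to0$, $Lx_k\to0$ and $d=\liminf D(x_k,\bar x)<\infty$. By (2.2) and reflexivity, we may pass to a subsequence with $D(x_k,\bar x)\to d$ and $x_k\rightharpoonup x$. Then $Lx=0$. Also $D(x,\bar x)\le d$, because $D(\cdot,\bar x)$ is convex and lower semicontinuous. For $y\in E$ and $\tau>0$,

$$\langle A(x+\tau y),\tau y\rangle=\lim_{k\to\infty}\langle A(x+\tau y)-Ax_k,\ x+\tau y-x_k\rangle\ge0 .$$

Dividing by $\tau$ and letting $\tau\to0$ gives $\langle Ax,y\rangle\ge0$ for all $y$, so $Ax=0$. Hence $x\in\Pi$ and $m\le D(x,\bar x)\le d$. Applied to a minimizing sequence in $\Pi$, this also shows that $m$ is attained. □

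## 3. Main result

We work under the assumptions of [3].

**Conditions**

- **(C1)** $X$ and $Y$ are reflexive real Banach spaces.
- **(C2)** $F_1:X\to X^*$, $K_1:X^*\to X$, $F_2:Y\to Y^*$ and $K_2:Y^*\to Y$ are monotone and uniformly continuous.
- **(C3)** $T_1:X\to Z$ and $S_1:Y\to Z$ are bounded linear mappings into a reflexive real Banach space $Z$.
- **(C4)** The solution set $\Lambda$ of (1.1) is nonempty.
- **(C5)** $g_1$ on $X$ and $g_2$ on $Y$ are strongly coercive, lower semicontinuous Legendre functions, bounded and uniformly Fréchet differentiable on bounded sets. They and their conjugates are $\beta$-strongly convex.
- **(C6)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C7)** $\zeta_n\in(0,\beta/2)$ and $\zeta_n/\alpha_n\to0$.

In [3], both $g_1$ and $g_2$ are denoted by $g$. From (C5) we use only that $g_i$ and $g_i^*$ are everywhere finite, lower semicontinuous, Gâteaux differentiable and $\beta$-strongly convex.

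Put $E_1=X\times X^*$, $E_2=Y\times Y^*$ and $E=E_1\times E_2$. On $E_i$, define

$$f_i(u,v)=g_i(u)+g_i^*(v),\qquad G_i=\nabla f_i,\qquad A_i(u,v)=(F_iu-v,\ K_iv+u).$$

For $x=(x^{(1)},x^{(2)})=(u,v,p,q)\in E$, define

$$f(x)=f_1(x^{(1)})+f_2(x^{(2)}),\qquad Ax=(A_1x^{(1)},A_2x^{(2)}),\qquad Lx=T_1u-S_1p .$$

Gradients and conjugates are computed coordinatewise, so Section 2 applies to $f_1$, $f_2$ and $f$ with the same $\beta$. The symbols $G$ and $D$ refer to $f$.

Each $A_i$ is monotone and uniformly continuous, being the sum of $(u,v)\mapsto(F_iu,K_iv)$ and the skew linear isometry $(u,v)\mapsto(-v,u)$. Moreover,

$$\Pi:=\{x\in E:Ax=0,\ Lx=0\}=\{(u,F_1u,p,F_2p):(u,p)\in\Lambda\}\ne\emptyset . \tag{3.1}$$

**Algorithm 3.1**

**Initialization:** Take $x_0,x_1,\bar x\in E$, $\mu\in(0,\beta)$, $l,\gamma\in(0,1)$ and $\rho>0$. For $n\ge1$, define $e_n,z_n,y_n,a_n,x_{n+1}\in E$ as follows.

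**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|Gx_n-Gx_{n-1}\|\le\zeta_n$, and set
$$Ge_n=Gx_n+\theta_n(Gx_n-Gx_{n-1}).$$

**Step 2.** Choose $j_n\in J_Z(Le_n)$ and $\gamma_n\ge\rho$ with $2\gamma_n\|L^*j_n\|^2\le\beta\|Le_n\|^2$, and set
$$Gz_n=Ge_n-\gamma_nL^*j_n .$$

**Step 3.** For $i=1,2$ and $z=z_n^{(i)}$, let $\lambda_{n,i}$ be the first $\lambda$ in the list $\gamma,\gamma l,\gamma l^2,\dots$ for which $y=G_i^{-1}(G_iz-\lambda A_iz)$ satisfies
$$\lambda\|A_iy-A_iz\|\le\mu\|y-z\| . \tag{3.2}$$
Write $B_nx=(\lambda_{n,1}A_1x^{(1)},\lambda_{n,2}A_2x^{(2)})$, and set
$$Gy_n=Gz_n-B_nz_n .$$

**Step 4.** Set $Ga_n=Gy_n-(B_ny_n-B_nz_n)$.

**Step 5.** Set $Gx_{n+1}=\alpha_nG\bar x+(1-\alpha_n)Ga_n$.

**Remark 3.1.** This is the algorithm of [3] with the coordinates grouped. In the notation used there, $\bar x=(u,v,p,q)$, $x_n=(u_n,v_n,p_n,q_n)$ and

$$\begin{aligned}e_n&=(e_{1n},e_{2n},h_{1n},h_{2n}),& z_n&=(z_{1n},e_{2n},r_{1n},h_{2n}),\\ y_n&=(y_{1n},y_{2n},t_{1n},t_{2n}),& a_n&=(a_{1n},a_{2n},k_{1n},k_{2n}).\end{aligned}$$

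Every choice of $\theta_n$ and $\gamma_n$ allowed in [3] is allowed here. Indeed, $\|Gx_n-Gx_{n-1}\|$ is at most the quantity $\Theta_n+\Phi_n$ of [3], and $\|L^*j_n\|^2=\|T_1^*j_n\|^2+\|S_1^*j_n\|^2$. We do not need the further bounds $\theta_n\le\theta$ and $\gamma_n\le\rho+1$ imposed there. As in [3], $\rho$ must be small enough for $\gamma_n$ to exist; $2\rho\|L\|^2\le\beta$ suffices.

**Remark 3.2.** The test (3.2) is the one stated in the proof of [3, Theorem 3.1] and used in the estimates there. In displays (3.25) and (3.26) of [3], it is printed with the norms squared but with $\lambda$ and $\mu$ unsquared. Section 5 shows that the theorem fails for that version, so we treat it as a misprint.

**Lemma 3.2.** *Under (C1)–(C7), the search in Step 3 always stops. If $y_n-z_n\to0$ along a subsequence, then $Az_n\to0$ along that subsequence.*

*Proof.* Fix $i$, and let $z,\lambda,y$ be as in Step 3. If $A_iz=0$, the first trial passes. Otherwise, take any $\varepsilon$ with $0<\varepsilon\le\|A_iz\|$. Choose $r>0$, depending only on $\varepsilon$ and $A_i$, such that $\|A_ix-A_ix'\|\le\mu\beta\varepsilon$ whenever $\|x-x'\|\le r$. By (2.3),

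$$\beta\lambda\|A_iz\|\le\|y-z\|\le\beta^{-1}\lambda\|A_iz\| .$$

Hence every trial with $\lambda\|A_iz\|\le\beta r$ passes, since then

$$\lambda\|A_iy-A_iz\|\le\mu\beta\lambda\|A_iz\|\le\mu\|y-z\| .$$

So the search stops. Either the accepted $\lambda$ equals $\gamma$, or $\lambda/l$ was rejected and therefore $\lambda\|A_iz\|>l\beta r$. Thus $\|A_iz\|\ge\varepsilon$ forces the accepted $y$ to satisfy $\|y-z\|\ge\beta\min\{\gamma\varepsilon,l\beta r\}$. This bound does not depend on $n$, which proves the second claim. □

The lemma allows the step sizes to tend to zero. That case is not addressed in the passage to the limit in [3, (3.88)].

**Theorem 3.1.** *Under (C1)–(C7), every sequence $x_n=(u_n,v_n,p_n,q_n)$ generated by Algorithm 3.1 converges strongly to a point $(\mathring u,F_1\mathring u,\mathring p,F_2\mathring p)$ with $(\mathring u,\mathring p)\in\Lambda$. This point minimizes $D(\cdot,\bar x)$ over $\Pi$.*

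*Proof.* By Lemma 2.1, choose $w\in\Pi$ with $D(w,\bar x)=m:=\min_\Pi D(\cdot,\bar x)$. Put

$$s_n=D(w,x_n),\qquad t_n=\frac{\alpha_n}{1-\alpha_n},$$

$$P_n=D(e_n,x_n)+D(z_n,e_n)+D(y_n,z_n)+D(a_n,y_n)+D(x_{n+1},a_n).$$

Then $t_n\to0$, $\sum t_n=\infty$ and $\zeta_n/t_n\to0$. By (2.2) and (3.1), it suffices to show that $s_n\to0$.

*The inequality.* Add (2.1) over the five moves $x_n\to e_n\to z_n\to y_n\to a_n\to x_{n+1}$. This gives

$$s_{n+1}-s_n+P_n=I_1+I_2+I_3+I_4+I_5, \tag{3.3}$$

where $I_k=\langle Gy-Gx,y-w\rangle$ for the move $x\to y$ made in Step $k$.

Step 1 gives $I_1\le\zeta_n\|e_n-w\|$. Apply the triangle inequality along $e_n,z_n,y_n,a_n,x_{n+1},w$. By (2.2), each of the five distances obeys $\|x-y\|\le\frac12+\frac12\|x-y\|^2\le\frac12+\frac1\beta D(y,x)$, with the arguments of $D$ in either order. Hence

$$I_1\le\tfrac52\zeta_n+\tfrac{\zeta_n}{\beta}(P_n+s_{n+1}).$$

In Step 2 we have $Lw=0$, and $\|e_n-z_n\|\le\gamma_n\|L^*j_n\|/\beta$ by (2.3). Hence

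$$\begin{aligned}I_2&=-\gamma_n\|Le_n\|^2+\gamma_n\langle L^*j_n,e_n-z_n\rangle\\&\le-\gamma_n\|Le_n\|^2+\tfrac{\gamma_n^2}{\beta}\|L^*j_n\|^2\le-\tfrac\rho2\|Le_n\|^2 .\end{aligned}$$

In Steps 3 and 4, the mapping $B_n$ is monotone and $B_nw=0$. By (3.2) and (2.2),

$$\begin{aligned}I_3+I_4&=-\langle B_ny_n,y_n-w\rangle+\langle B_ny_n-B_nz_n,y_n-a_n\rangle\\&\le\mu\|y_n-z_n\|\,\|y_n-a_n\|\le\tfrac\mu\beta P_n .\end{aligned}$$

Step 5 can be written as $Gx_{n+1}-Ga_n=-t_n(Gx_{n+1}-G\bar x)$. So (2.1) gives the exact value

$$I_5=-t_n\big(s_{n+1}+D(x_{n+1},\bar x)-m\big).$$

Fix $\varepsilon>0$ and put $c=\frac12\min\{1-\mu/\beta,\ \rho\}$. Choose $n_0$ such that $\zeta_n/\beta\le\min\{c,t_n/2\}$ and $\frac52\zeta_n\le\varepsilon t_n$ for $n\ge n_0$. Substituting in (3.3), we obtain

$$s_{n+1}\le s_n-t_n(b_n-\varepsilon)\qquad(n\ge n_0), \tag{3.4}$$

where

$$b_n=\frac{c}{t_n}\big(P_n+\|Le_n\|^2\big)+\frac12s_{n+1}+D(x_{n+1},\bar x)-m .$$

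*The conclusion.* Let $N=\{n\ge n_0:b_n\le2\varepsilon\}$. By (3.4),

$$s_{n+1}\le s_n-\varepsilon t_n\qquad(n\ge n_0,\ n\notin N). \tag{3.5}$$

Since $s_n\ge0$ and $\sum t_n=\infty$, the set $N$ is infinite.

Let $n\to\infty$ in $N$. Then $P_n+\|Le_n\|^2\le(m+2\varepsilon)t_n/c\to0$. So $Le_n\to0$ and, by (2.2), the distances between $e_n,z_n,y_n,a_n,x_{n+1}$ tend to zero. Lemma 3.2 gives $Az_n\to0$. Since $A$ and $L$ are uniformly continuous, $Ax_{n+1}\to0$ and $Lx_{n+1}\to0$. Lemma 2.1 now gives $\liminf_{n\in N}D(x_{n+1},\bar x)\ge m$. Together with $b_n\le2\varepsilon$, this yields

$$\limsup_{n\in N}s_{n+1}\le4\varepsilon .$$

For any large $n$, let $k$ be the last element of $N$ with $k\le n$. Then $s_{n+1}\le s_{k+1}$ by (3.5), and $k\to\infty$ with $n$. Hence $\limsup_{n\to\infty}s_n\le4\varepsilon$. Since $\varepsilon$ was arbitrary, $s_n\to0$. □

Lipschitz monotone mappings satisfy (C2), so the theorem covers them. In Hilbert spaces, $g_i=\frac12\|\cdot\|^2$ satisfies (C5) with $\beta=1$, which gives the following.

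**Corollary 3.1.** *Let $X,Y,Z$ be real Hilbert spaces, and assume (C2)–(C4), (C6) and (C7) with $\beta=1$. Then every sequence generated by Algorithm 3.1 with $G=I$ converges strongly to the point of $\Pi$ nearest to $\bar x$.*

## 4. Application

The three special problems considered in [3] follow by choosing the coupling.

**Corollary 4.2.** *Assume (C1)–(C7), and let $\{u_n\}$ be generated by Algorithm 3.1. Then $u_n$ converges strongly to a point $\mathring u$ with the following property.*

1. *If $X=Y=Z$ and $T_1=S_1=I$, then $\mathring u$ solves both $u+K_1F_1u=0$ and $u+K_2F_2u=0$.*
2. *If $Y=Z$ and $S_1=I$, then $\mathring u$ solves $u+K_1F_1u=0$ and $T_1\mathring u$ solves $p+K_2F_2p=0$.*
3. *If $Y=Z=\{0\}$, so that (1.1) is the single equation $u+K_1F_1u=0$, then $\mathring u$ solves that equation.*

## 5. Example

This section justifies Remark 3.2 and plays no part in the proof above. Suppose that (3.2) is replaced by the test printed in [3, (3.25)–(3.26)], namely

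$$\lambda\|A_iy-A_iz\|^2\le\mu\|y-z\|^2 . \tag{5.1}$$

**Example 5.1.** Let $X=Y=Z=\mathbb R$ and $g_i(u)=u^2/2$, so that $\beta=1$ and $\mu<1$. Take

$$F_1u=u^{1/3}-1,\qquad K_1v=v,\qquad F_2=K_2=T_1=S_1=0,$$

together with $\bar x=0$, $\theta_n=0$, $\alpha_n=4/(n+4)$ and $\zeta_n=\alpha_n^2/2$. Conditions (C1)–(C7) hold, because $u+u^{1/3}=1$ has a root. Start the second block at $0$, where it stays. In the first block, $z_n^{(1)}=(u_n,v_n)$ and $A_1(u,v)=(u^{1/3}-1-v,\ u+v)$.

*(a) The search may never stop.* At $z=(0,0)$ we have $y=(\lambda,0)$, and (5.1) reads $\lambda^{5/3}+\lambda^3\le\mu\lambda^2$. This is false for every $\lambda\in(0,1)$.

*(b) Even if every search stops, the limit may fail to be a solution.* Let $Q$ be the convex cone $\{(u,v):|v|<u\}$. Consider $z=(u,v)\in Q$ with $u\le\gamma$, a step $\lambda\le\gamma$, and $y=(u',v')=z-\lambda A_1z$. By continuity, we can fix $\gamma<160^{-3}$ so small that $-A_1z$ and $-A_1y$ always lie within $1/4$ of $(1,0)$.

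The search at such a point $z$ stops, since $A_1$ is Lipschitz near $z$. For the accepted $\lambda$, the mean value theorem and (5.1) give

$$\frac{\lambda}{4(u+2\lambda)^{2/3}}\le(u')^{1/3}-u^{1/3}\le\|A_1y-A_1z\|+\frac\lambda4\le\frac32\sqrt\lambda .$$

Thus $\lambda\le160\max\{u,\lambda\}^{4/3}$. Since $\lambda<160^{-3}$, it follows that $\lambda\le160u^{4/3}$. The next iterate is $(1-\alpha_n)(z-\lambda A_1y)$. It lies in $Q$ and satisfies

$$u_{n+1}\le(1-\alpha_n)\,u_n\,\big(1+200u_n^{1/3}\big).$$

Put $\pi_n=\prod_{k<n}(1-\alpha_k)=O(n^{-4})$. Since $\sum\pi_k^{1/3}<\infty$, we can start at $(u_1,0)$ with $u_1\in(0,\gamma/2)$ so small that $\prod_k\big(1+200(2u_1\pi_k)^{1/3}\big)\le2$. Induction gives $|v_n|<u_n\le2u_1\pi_n$. Hence $u_n\to0$, although $0+K_1F_10=-1$.

## 6. Conclusions

Under conditions (C1)–(C7), and with the line search (3.2) used in the original proof, the convergence theorem of [3] follows from the single inequality (3.4). Evaluating the anchoring term exactly removes the separate boundedness theorem, the variational inequality for the Bregman projection and the lemma on real sequences. Beyond basic facts on convex conjugates, the proof uses only weak sequential compactness in reflexive spaces and the weak lower semicontinuity of lower semicontinuous convex functions.
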